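# A SHORT PROOF OF THE RISK INFLATION THEOREM FOR ORTHOGONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

Foster and George showed that, with $p$ orthogonal predictors, variable selection with the penalty $2\log p$ has risk inflation below $1+2\log p$, and that every estimator has risk inflation at least $2\log p-o(\log p)$. A short, self-contained proof of both statements is given. The lower bound follows from deleting one predictor at random from a random model and applying the triangle inequality. No posterior distribution, Bayes risk, sufficient statistic or law of large numbers is needed. The same inequality gives the sharp lower bound at each fixed model size, and shows that the penalty $2\log p$ comes within $O(\log\log p)$ of the smallest possible risk inflation.

*AMS 2020 subject classifications.* Primary 62C20; secondary 62J05.

*Key words and phrases.* Constrained risk inequality, hard thresholding, minimax, risk inflation, variable selection.

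**0. Introduction.** Suppose that a response is to be regressed on a subset of $p$ candidate predictors, and that the subset must be chosen from the data. Foster and George (1994) measured the cost of this choice by the risk inflation: the largest ratio of the resulting predictive risk to that of least squares on the predictors with nonzero coefficients. Their main result, Theorem 4.1, says that for orthogonal predictors the best attainable ratio is asymptotically $2\log p$, and that a penalty of $2\log p$ per selected predictor attains it.

The difficult half of the theorem is the lower bound. It has been obtained by data augmentation and sufficiency [Foster and George (1994)], from the Bayes risk of a sparse product prior [Donoho, Johnstone, Hoch and Stern (1992), Donoho and Johnstone (1994)] and from priors with one spike in each of several blocks [Johnstone (2019), Chapter 8; see also Su and Candès (2016)]. The common plan is to find the best estimator in an auxiliary problem and then to analyze its risk.

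In this paper that plan is replaced by a direct comparison of the given estimator under two models which differ by one predictor. The devices involved are known. Averaging over pairs which differ in one coordinate goes back to Assouad (1983), and supports of neighboring sizes were used for support estimation by Castro (2014). The triangle inequality together with a change of measure underlies the constrained risk inequality [Brown and Low (1996); see also Cai, Low and Zhao (2007), Duchi and Ruan (2021)]. Truncation of the likelihood ratio is familiar from adaptive estimation [Lepskii (1990), Tsybakov (1998)]. Our contribution is the observation that together they give the whole lower bound, with its sharp constant, in a few lines.

Section 1 sets up the problem. Section 2 states and proves the theorem. Section 3 draws two further consequences from the argument, and Section 4 compares it with earlier proofs. The two lemmas on which everything rests are proved in the Appendix. No result from the literature is assumed. The separate results of Foster and George on nonorthogonal predictors and on estimated variance are not treated here.

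**1. Risk and risk inflation for $X'X$ diagonal.** Let

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

where $\sigma^2$ is known and $X=[X_1,\ldots,X_p]$ has nonzero orthogonal columns. The column $X_1$ is the intercept, which belongs to every model. The size of the correct model is therefore

$$|\eta|=1+\#\{i\ge2:\ \beta_i\neq0\},$$

and we write $B_j=\{\beta:|\eta|=j\}$. For any estimator $\hat\beta=\hat\beta(Y)$, the predictive risk and the risk inflation are

$$R(\beta,\hat\beta)=E_\beta|X\hat\beta-X\beta|^2,\qquad \mathrm{RI}(\hat\beta)=\sup_\beta\frac{R(\beta,\hat\beta)}{|\eta|\sigma^2}. \tag{1.2}$$

If $\gamma$ is a selection procedure and $\hat\beta_\gamma$ is least squares on the selected predictors, we write $\mathrm{RI}(\gamma)$ for $\mathrm{RI}(\hat\beta_\gamma)$.

It is convenient to standardize by

$$w_i=|X_i|\beta_i/\sigma,\qquad \hat w_i=|X_i|\hat\beta_i/\sigma,\qquad y_i=X_i'Y/(\sigma|X_i|).$$

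Then $y_i\sim N(w_i,1)$ and, by orthogonality,

$$R(\beta,\hat\beta)/\sigma^2=\sum_{i=1}^pE_\beta(\hat w_i-w_i)^2. \tag{1.3}$$

Note that each $\hat w_i$ may depend on all of $Y$.

The procedure $\gamma_\Pi$ minimizes the residual sum of squares plus $\sigma^2\Pi$ times the model size. Including $X_i$ lowers the residual sum of squares by $\sigma^2y_i^2$. Hence this procedure has $\hat w_1=y_1$ and $\hat w_i=y_iI[y_i^2\ge\Pi]$ for $i\ge2$, so that

$$R(\beta,\hat\beta_{\gamma_\Pi})/\sigma^2=1+\sum_{i=2}^pR^*(w_i,\Pi), \tag{1.4a}$$

where

$$R^*(w,\Pi)=E\big[Z^2I[(w+Z)^2\ge\Pi]\big]+w^2P\big[(w+Z)^2<\Pi\big]. \tag{1.4b}$$

Here $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

**2. The optimality of the penalty $2\log p$.** This section records the inequalities behind the two halves of the theorem and then proves it.

2.1. *The basic inequalities.* For the upper bound, Lemma A.1 shows that for $\lambda\ge1$ and all $w$,

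$$R^*(w,\lambda^2)\le1+\lambda^2,\qquad R^*(0,\lambda^2)\le2(\lambda+1/\lambda)\phi(\lambda). \tag{2.1}$$

For the lower bound, fix any estimator $\hat\beta$ and an integer $1\le k<p$, and let

$$M_k=\sup_{\beta:\,|\eta|\le k+1}R(\beta,\hat\beta)/\sigma^2,\qquad\text{so that}\quad \mathrm{RI}(\hat\beta)\ge\frac{M_k}{k+1}. \tag{2.2}$$

Lemma A.2 shows that for all $a,u\ge0$,

$$a\sqrt{\Phi(u-a)}\le\sqrt{\frac{M_k}{k}}+\sqrt{\frac{e^{u^2/2}M_k}{p-k}}. \tag{2.3}$$

The square of the left-hand side is the risk incurred by dropping a coefficient $w_i=a$ whenever $y_i\le u$. Thus (2.3) says that, as long as $e^{u^2/2}$ is small compared with $p/k$, no estimator can do appreciably better per nonzero coefficient than a threshold at $u$.

2.2. *The theorem.* Parts (i) and (ii) below contain Theorem 4.1 of Foster and George (1994). Part (iii) is their bound (4.13) at a fixed model size. The condition $p\ge2$ is implicit in their statement, since both sides of (i) equal 1 when $p=1$.

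THEOREM 2.1. *Let $X'X$ be diagonal and $p\ge2$.*

(i) $\mathrm{RI}(\gamma_{2\log p})<1+2\log p$.

(ii) *For every estimator $\hat\beta$, and hence for every selection procedure,*
$$\mathrm{RI}(\hat\beta)\ge2\log p-o(\log p).$$

(iii) *For every estimator $\hat\beta$ and each fixed $j$,*
$$\sup_{\beta\in B_j}R(\beta,\hat\beta)\ge\sigma^2\big[2(j-1)\log p-o(\log p)\big].$$

*The remainders refer to $p\to\infty$ and do not depend on $\hat\beta$, $n$, $X$ or $\sigma$.*

PROOF. Put $\lambda=\sqrt{2\log p}>1$. To prove (i), let $N=(p-1)R^*(0,\lambda^2)$. Since $2\phi(\lambda)=\sqrt{2/\pi}/p<0.8/p$, (2.1) gives

$$N<0.8(1-1/p)(\lambda+1/\lambda).$$

If $p=2$, then $N<0.8\lambda$. If $p\ge3$, then $\lambda^2>2$ and $N<1.2\lambda$. In both cases $N<\lambda^2$, and so by (1.4) and (2.1),

$$\mathrm{RI}(\gamma_{2\log p})\le\max_{1\le j\le p}\frac{(1+N)+(j-1)(1+\lambda^2)}{j}<1+\lambda^2. \tag{2.4}$$

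To prove (ii), fix $k\ge1$ and $0<c<1$, and take $u=c\lambda$ and $a=c^2\lambda$ in (2.3). As $p\to\infty$, we have $\Phi(u-a)\to1$ and $e^{u^2/2}/(p-k)=p^{c^2}/(p-k)\to0$. Hence $M_k\ge(c^4-o(1))k\lambda^2$, where the $o(1)$ depends only on $p$, $k$ and $c$. Since $c$ may be taken arbitrarily close to 1,

$$M_k\ge(1-o(1))\,2k\log p. \tag{2.5}$$

By (2.2), $\mathrm{RI}(\hat\beta)\ge\big(k/(k+1)-o(1)\big)2\log p$. Since $k$ may be taken arbitrarily large, (ii) follows.

Part (iii) is trivial for $j=1$. For $j\ge2$ it is (2.5) with $k=j-1$, because the supremum defining $M_k$ may be restricted to $B_{k+1}$. Indeed, every $\beta$ with $|\eta|\le k+1$ is a limit of points of $B_{k+1}$, and $R(\cdot,\hat\beta)$ is lower semicontinuous by Fatou's lemma. □

The proof of (2.5) also applies when $k$ grows with $p$. With $\sqrt{2\log(p/k)}$ in place of $\lambda$, it gives $M_k\ge(1-o(1))2k\log(p/k)$ whenever $k/p\to0$. This is the lower bound of Donoho, Johnstone, Hoch and Stern (1992).

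**3. Two further consequences.** Neither result in this section is needed for Theorem 2.1. We keep the notation $\lambda$ and $N$ from its proof.

3.1. *Calibration against the best fixed model.* Foster and George also considered the criterion $\widetilde{\mathrm{RI}}$, in which the denominator $|\eta|\sigma^2$ is replaced by the smallest risk of least squares on a fixed model, namely $\sigma^2[1+\sum_{i\ge2}\min(w_i^2,1)]$. Since $\widetilde{\mathrm{RI}}\ge\mathrm{RI}$, the lower bound (ii) carries over.

For the upper bound, take $\Pi=(\lambda+1)^2$. If $|w|\le1$, then $(w+Z)^2\ge\Pi$ implies $|Z|\ge\lambda$, so $R^*(w,\Pi)\le R^*(0,\lambda^2)+w^2$. If $|w|>1$, we use $R^*(w,\Pi)\le1+\Pi$. Summing,

$$R(\beta,\hat\beta_{\gamma_\Pi})/\sigma^2\le1+N+(1+\Pi)\sum_{i=2}^p\min(w_i^2,1).$$

As $N<\Pi$, it follows that $\widetilde{\mathrm{RI}}(\gamma_\Pi)\le1+\Pi=2\log p+o(\log p)$. This proves their Theorem 4.2.

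3.2. *The distance from the optimum.* Theorem 2.1 places the risk inflation of $\gamma_{2\log p}$ within $o(\log p)$ of the best possible. More can be said, because both lemmas involve the same function

$$H(u)=\sup_{a\ge0}a^2\Phi(u-a).$$

For related second-order results when the sparsity is known, see Johnstone (1994) and Guo, Weng and Maleki (2022).

THEOREM 3.1. *For $X'X$ diagonal, as $p\to\infty$,*

$$\mathrm{RI}(\gamma_{2\log p})\le\inf_{\hat\beta}\mathrm{RI}(\hat\beta)+6\log\log p+O(1).$$

PROOF. For $t\ge1$ we have $t^2/2\le H(t)\le t^2$, by the choice $a=t$ and by Lemma A.1. Let $k=\lceil\log p\rceil$ and define $u>0$ by $e^{u^2/2}=(p-k)/k^3$. Take $p$ so large that $u\ge3$, and note that $u<\lambda$.

Lemma A.1 gives $R^*(w,\lambda^2)\le1+H(\lambda)$, and $N<1.2\lambda\le H(\lambda)$. So, as in (2.4),

$$\mathrm{RI}(\gamma_{2\log p})\le1+H(\lambda). \tag{3.1}$$

Maximizing over $a$ in (2.3) gives $H(u)\le(1+1/k)^2M_k/k$. By (2.2) and $H(u)\le\lambda^2\le2k$,

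$$\mathrm{RI}(\hat\beta)\ge(1+1/k)^{-3}H(u)\ge(1-3/k)H(u)\ge H(u)-6. \tag{3.2}$$

To compare these bounds, let $d=\lambda-u$. For every $a\ge0$,

$$a\sqrt{\Phi(\lambda-a)}\le(a-d)\sqrt{\Phi(u-(a-d))}+d\le\sqrt{H(u)}+d.$$

Squaring and using $\sqrt{H(u)}\le u$ yields

$$H(\lambda)-H(u)\le2ud+d^2=\lambda^2-u^2=6\log k+2\log\frac{p}{p-k}. \tag{3.3}$$

The result follows from (3.1)–(3.3). □

**4. Conclusion: comparison with earlier proofs.** The original proof of the lower bound constructs auxiliary indicators by rejection sampling, reduces to them by sufficiency, finds the best estimator based on them, and evaluates its risk through a binomial limit. All four steps are absent here.

The shortest earlier route to (ii) that we know uses a sparse product prior. One reduces the Bayes problem to a single coordinate, computes the posterior mean, and evaluates its risk as the sparsity and the spike height vary together. That argument is not long, but it does not give (iii), since the model size is random under the prior. Conditioning the prior on the model size introduces an error term which is negligible only when the size grows [Butucea, Ndaoud, Stepanova and Tsybakov (2018), Ndaoud (2019)]. For fixed size the usual remedy is a second argument with block priors, in which a sum of many likelihood ratios in the denominator of the posterior must be controlled [Johnstone (2019), Chapter 8].

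Lemma A.2 replaces both arguments. Because it uses models with $k$ and with $k-1$ nonzero coefficients, one coefficient can be changed while all the others stay fixed. Only one likelihood ratio then appears, and it is bounded pointwise. The passage to the limit needs nothing beyond $\Phi(x)\to1$ and $p^{c^2}/p\to0$.

The upper bound follows the original outline, and the inequalities (2.1) are standard for hard thresholding. The gain there is a short verification which covers every $p\ge2$. The original calculation is written out for $\Pi\ge12$, that is, for $p\ge404$, and refers to a figure for smaller penalties.

## APPENDIX

The first lemma supplies (2.1) and hence the upper bound.

LEMMA A.1. *For $\lambda\ge1$ and all real $w$,*

(i) $R^*(w,\lambda^2)\le1+w^2\Phi(\lambda-|w|)\le1+\lambda^2$;

(ii) $R^*(0,\lambda^2)\le2(\lambda+1/\lambda)\phi(\lambda)$.

PROOF. For $x\ge0$,

$$x\Phi(-x)\le\int_x^\infty z\phi(z)\,dz=\phi(x). \tag{A.1}$$

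The first inequality in (i) is immediate from (1.4b), and the second is clear when $|w|\le\lambda$. Otherwise write $|w|=\lambda+x$ with $x>0$. By (A.1),

$$x^2\Phi(-x)\le x\phi(x)\le\int_0^x\phi(z)\,dz=\tfrac12-\Phi(-x).$$

Hence, by the Cauchy–Schwarz inequality,

$$(\lambda+x)^2\Phi(-x)\le(\lambda^2+1)(1+x^2)\Phi(-x)\le\tfrac12(\lambda^2+1)\le\lambda^2.$$

For (ii), integration by parts gives $R^*(0,\lambda^2)=2[\lambda\phi(\lambda)+\Phi(-\lambda)]$. Now apply (A.1). □

The second lemma supplies (2.3) and hence all of the lower bounds.

LEMMA A.2. *For any estimator $\hat\beta$, any integer $1\le k<p$ and any $a,u\ge0$, with $M_k$ as in* (2.2),

$$a\sqrt{\Phi(u-a)}\le\sqrt{\frac{M_k}{k}}+\sqrt{\frac{e^{u^2/2}M_k}{p-k}}.$$

PROOF. For $S\subset\{2,\ldots,p\}$, let $E_S$ denote expectation over $Y$ when $w$ equals $a$ on $S$ and 0 elsewhere. Choose $S$ uniformly among the subsets of size $k$, choose $i$ uniformly from $S$, and put $T=S\setminus\{i\}$. Write $\operatorname{ave}$ for the average over these choices.

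Given $S$, the index $i$ is uniform on the $k$ elements of $S$. Given $T$, it is uniform on the $p-k$ elements of $\{2,\ldots,p\}\setminus T$. Therefore, by (1.3),

$$\operatorname{ave}E_S(a-\hat w_i)^2\le\frac{M_k}{k},\qquad \operatorname{ave}E_T\hat w_i^2\le\frac{M_k}{p-k}. \tag{A.2}$$

Let $J=I[y_i\le u]$. The ratio of the density of $Y$ under $S$ to that under $T$ is $e^{ay_i-a^2/2}$. When $J=1$, this is at most $e^{au-a^2/2}\le e^{u^2/2}$. Thus

$$E_S[\hat w_i^2J]\le e^{u^2/2}E_T\hat w_i^2. \tag{A.3}$$

Finally, $E_SJ=\Phi(u-a)$. The triangle inequality for the norm $\|f\|=(\operatorname{ave}E_Sf^2)^{1/2}$, followed by (A.2) and (A.3), gives

$$a\sqrt{\Phi(u-a)}=\|aJ\|\le\|(a-\hat w_i)J\|+\|\hat w_iJ\|\le\sqrt{\frac{M_k}{k}}+\sqrt{\frac{e^{u^2/2}M_k}{p-k}}.\qquad\square$$

## REFERENCES

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

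BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUTUCEA, C., NDAOUD, M., STEPANOVA, N. A. and TSYBAKOV, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46** 1837–1875.

CAI, T. T., LOW, M. G. and ZHAO, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

CASTRO, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20** 2217–2246.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

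DUCHI, J. C. and RUAN, F. (2021). A constrained risk inequality for general losses. In *Artificial Intelligence and Statistics*. arXiv:1804.08116.

FOSTER, D. P. and GEORGE, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22** 1947–1975.

GUO, Y., WENG, H. and MALEKI, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

JOHNSTONE, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* **22** 271–289.

JOHNSTONE, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford Univ.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

NDAOUD, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. In *Algorithmic Learning Theory*. arXiv:1810.05478.

SU, W. and CANDÈS, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** 1038–1068.

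TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.
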